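\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand*{\N}{\mathbb{N}}
\newcommand*{\Ua}{\mathcal{U}}
\newcommand*{\Txt}{\mathbf{Txt}}
\newcommand*{\G}{\mathbf{G}}
\newcommand*{\Sd}{\mathbf{Sd}}
\newcommand*{\Bc}{\mathbf{Bc}}
\newcommand*{\Cons}{\mathbf{Cons}}
\newcommand*{\CautTar}{\mathbf{Caut}_{\mathbf{Tar}}}
\newcommand*{\SemWb}{\mathbf{SemWb}}
\newcommand*{\SemConv}{\mathbf{SemConv}}
\newcommand*{\content}{\mathrm{content}}
\newcommand*{\Build}{\mathrm{Build}}

\title{An Optimal Normal Form for Semantically Witness-Based Learners\\ in Inductive Inference}
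\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In \emph{language learning in the limit}, a \emph{normal form} is a behaviour that can be demanded of a learner at no cost in learning power. Dosko\v{c} and K\"otzing showed that \emph{semantically conservative} behaviourally correct learners can be made \emph{set-driven} and \emph{globally semantically witness-based}, and they later extended this to all target-cautious learners. We determine how much more can be demanded.

We show that the learner can be made \emph{lexicographic}: it conjectures the first language containing the data in a uniformly enumerable family, taken in one fixed decidable order. Our main result is that this normal form is the strongest of its kind. Call a \emph{law} any quantifier-free condition on finite sets of data and on the parts of the hypotheses which lie in such sets. A set of laws can be added to the theorem of Dosko\v{c} and K\"otzing if and only if every lexicographic learner obeys it. Hence all laws which can be added one at a time can be added \emph{simultaneously}. They all follow from four explicit laws, and recognising them is coNP-complete.
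\end{abstract}

\section{Introduction}

In the model of \emph{inductive inference} due to \citet{Gold67}, a computable learner reads a \emph{text}, that is, an infinite list of the members of an unknown computably enumerable language. After every datum it conjectures a program enumerating a language. The learner is \emph{behaviourally correct} ($\Bc$) on the language if, on each of its texts, all but finitely many conjectures enumerate exactly this language \citep{CL82,OW82}. A \emph{Gold-style} learner ($\G$) sees the sequence read so far, whereas a \emph{set-driven} learner ($\Sd$) sees only the set of its members \citep{WC80}. Criteria are compared by their \emph{learning power}. For instance, $[\Txt\Sd\Bc]$ collects the classes of languages on which a single set-driven learner is behaviourally correct.

Further restrictions govern when a conjecture may be given up. A \emph{semantically conservative} learner ($\SemConv$) keeps the conjectured language as long as it contains the data. A \emph{semantically witness-based} learner ($\SemWb$) may leave a language only if each later conjecture contains an observed datum which this language lacks. Both notions are due to \citet{KSS17} and adapt syntactic ones of \citet{Angluin80} and \citet{KS16}. A weaker demand is that the learner be \emph{target-cautious} ($\CautTar$), that is, never conjecture a proper superset of the target \citep{KP16}. A restriction $\delta$ holds \emph{globally}, written $\tau(\delta)$, if it holds on all texts, including those of languages which are not learned.

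The main theorem of \citet{DK20b} is the normal form
\begin{equation}\label{eq:source}
  [\tau(\SemWb)\Txt\Sd\Bc] = [\Txt\G\SemConv\Bc].
\end{equation}
By \citet{DK20a,DK22}, both sides also equal $[\Txt\G\CautTar\Bc]$ and $[\Txt\Sd\Bc]$. This settles \emph{which classes} have learners in this normal form. It leaves open \emph{how strong} the normal form can be made. There is room for more, since the restrictions above only compare hypotheses along a single text. For example, a globally semantically witness-based learner may conjecture $\{0,1\}$ on the data $\{0\}$, $\{1,2\}$ on $\{1\}$ and $\{0,2\}$ on $\{2\}$. Each time it picks one of two fitting languages, and the three choices form a cycle, so no order of preference explains them.

In Section~\ref{sec:lex} we show that such behaviour is never needed. Every class in Equation~\eqref{eq:source} has a \emph{lexicographic} learner, see Theorem~\ref{thm:normal}. Such a learner performs identification by enumeration: it conjectures the first language containing the data in a uniformly enumerable family, and the order on the indices is the same for all classes. Lexicographic learners are set-driven and globally semantically witness-based. In addition, they have no cycles, and each language they conjecture has a least set of data from which it is learned.

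In Section~\ref{sec:opt} we prove our main result, which says that this normal form is optimal. We consider all \emph{laws}, that is, all quantifier-free conditions built from finite sets, their Boolean operations, their order and their intersections with hypotheses. Theorem~\ref{thm:main} states that a set $\Gamma$ of laws can be imposed on the left-hand side of Equation~\eqref{eq:source} if and only if all lexicographic learners obey $\Gamma$. Equation~\eqref{eq:source} itself is the case $\Gamma=\emptyset$. Thus there is a largest set of laws which can be imposed, and we show that it is decidable. The core of the proof is a single class on which every target-cautious set-driven learner has to reproduce every finite piece of every lexicographic learner. We also show that target-cautiousness cannot be dropped from this statement. Section~\ref{sec:concl} lists open problems.

Several ideas have precedents. Identification by enumeration goes back to \citet{Gold67}. The thesis of \citet{Wiehagen91}, formalised by \citet{Kotzing17}, concerns more liberal forms of it. Without any requirement of computability, \citet{BGS19} show that learning can be driven by a plausibility order and that well-founded orders do not suffice. Freedom from cycles is the rule \emph{Loop} of \citet{KLM90}. It also appears as acyclicity of violator spaces \citep{GMRS08}, whose relation to partitions of the hypercube \citep{BG11} underlies our patterns. Simulating a learner on ascending data is used by \citet{KS16} and \citet{DK20b}. In fact, the set-driven learner of the latter paper obeys our laws (L2) to (L4), although (L4) is not stated there. The existence of lexicographic learners can therefore also be pieced together from earlier constructions. We give a short direct proof, for the reason explained in Remark~\ref{rem:gap}. We know of no earlier result resembling the optimality theorem.

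\section{Language Learning in the Limit}

\subsection{Preliminaries}

For background on computability, see \citet{Rogers87}. We write $\varphi_e$ for the $e$-th partial computable function, $W_e$ for its domain and $W_e^s$ for the finite part of $W_e$ enumerated in $s$ steps. A \emph{language} is a computably enumerable (c.e.) subset of $\N=\{0,1,\dots\}$.

For $X,Y\subseteq\N$, we write $X<Y$ if $x<y$ for all $x\in X$ and $y\in Y$. The \emph{interval} $[X,Y]$ consists of the \emph{finite} sets $D$ with $X\subseteq D\subseteq Y$. A finite set $C$ is an \emph{initial segment} of $X$, written $C\sqsubseteq X$, if $C\subseteq X$ and $C<X\setminus C$. We write $C\sqsubset X$ if also $C\neq X$. The initial segments of a set form a chain, and $C\sqsubseteq X$ implies $C\sqsubseteq D$ for all $D\in[C,X]$. Finite sets are ordered \emph{lexicographically} by
\[
  C<_{\mathrm{lex}}C' \;:\Leftrightarrow\; C\neq C' \wedge \min(C\mathbin{\triangle}C')\in C'.
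\]
The map $C\mapsto\sum_{x\in C}2^{-x-1}$ identifies this order with that of the dyadic rationals in $[0,1)$.

Our notation for learning criteria is that of \citet{Kotzing09}. A \emph{text} is a function $T\colon\N\to\N\cup\{\#\}$, and $T[n]$ is the sequence of its first $n$ values. The \emph{content} of a text or sequence is the set of numbers occurring in it, and $T$ is a text of $L$ if $\content(T)=L$. A \emph{learner} is a partial computable function $h$. On a text $T$ it produces the hypotheses $p(n)=h(T[n])$ if it is a $\G$-learner, and $p(n)=h(\content(T[n]))$ if it is an $\Sd$-learner. Each of the following restrictions also requires $p$ to be total.
\begin{align*}
  \Bc(p,T) &:\Leftrightarrow W_{p(n)}=\content(T)\text{ for all but finitely many }n,\\
  \Cons(p,T) &:\Leftrightarrow \forall n\colon \content(T[n])\subseteq W_{p(n)},\\
  \CautTar(p,T) &:\Leftrightarrow \neg\exists n\colon \content(T)\subsetneq W_{p(n)},\\
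  \SemConv(p,T) &:\Leftrightarrow \forall n\leq m\colon \content(T[m])\subseteq W_{p(n)}\Rightarrow W_{p(n)}=W_{p(m)},\\
  \SemWb(p,T) &:\Leftrightarrow \forall n\leq k\leq m\colon W_{p(n)}\neq W_{p(k)}\Rightarrow \content(T[m])\cap W_{p(m)}\not\subseteq W_{p(n)}.
\end{align*}
Juxtaposition denotes conjunction. For $\beta\in\{\G,\Sd\}$, a $\beta$-learner \emph{$\tau(\alpha)\Txt\beta\delta$-learns} a class if it satisfies $\alpha$ on all texts and $\delta$ on all texts of members of the class. We omit $\tau(\alpha)$ if nothing is required globally, and square brackets denote the collection of all classes learnable in this sense. Without qualification, to learn means to $\Bc$-learn.

For a partial $\Sd$-learner $g$, we let $W_{g(D)}=\emptyset$ if $g(D)$ is undefined, and $W^s_{g(D)}=\emptyset$ unless $g(D)$ halts within $s$ steps. Thus $W^s_{g(D)}$ is computable from $s$ and $D$.

\subsection{Normal Forms and Laws}

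The strongest normal form known so far is the following.

\begin{theorem}[\citealp{DK20a,DK20b,DK22}]\label{thm:known}
  We have that
  \[
    [\tau(\SemWb)\Txt\Sd\Bc]=[\Txt\G\SemConv\Bc]=[\Txt\G\CautTar\Bc]=[\Txt\Sd\Bc].
  \]
\end{theorem}

The first two inclusions from left to right are immediate: $\SemWb$ implies $\SemConv$, and a semantically conservative learner could never leave a proper superset of its target. Beyond these we only use the inclusion $[\Txt\G\CautTar\Bc]\subseteq[\Txt\Sd\Bc]$ of \citet{DK20a}.

A finite set $F\subseteq L$ is a \emph{locking set} for an $\Sd$-learner $g$ on $L$ if $W_{g(D)}=L$ for all $D\in[F,L]$. An $\Sd$-learner has a locking set on every language it learns \citep{BB75,JORS99}. Conversely, a total $\Sd$-learner learns every language on which it has a locking set. In particular, it learns a finite language $L$ if and only if it conjectures $L$ on the data $L$.

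To ask for a strongest normal form, we need to say which requirements compete.

\begin{definition}\label{def:law}
  \emph{Terms} are built from variables and $\emptyset$ by the operations $s\cup t$, $s\cap t$, $s\setminus t$ and $s\cap H(t)$. A \emph{law} is a Boolean combination of \emph{atoms} $s\subseteq t$ and $s<t$, where $s$ and $t$ are terms. An $\Sd$-learner $h$ \emph{obeys} a law if the law is true for all assignments of finite sets to its variables, with $H(t)$ read as $W_{h(t)}$. For a set $\Gamma$ of laws, $[\tau(\SemWb,\Gamma)\Txt\Sd\Bc]$ consists of the classes having a $\tau(\SemWb)\Txt\Sd\Bc$-learner which obeys every law in $\Gamma$.
\end{definition}

We abbreviate $s\subseteq s\cap H(t)$ by $s\subseteq H(t)$. In the conclusion of a law we may also compare whole hypotheses, by intersecting both sides with a new variable. For example, $\tau(\SemWb)$ is the law
\[
  X\subseteq Y\subseteq Z\;\wedge\; Z\cap H(Z)\subseteq H(X)\;\Rightarrow\; H(X)=H(Y).
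\]
The global forms of weak and strong monotonicity are laws as well. The following four laws will be central.
\begin{enumerate}[label=(L\arabic*),leftmargin=3.5em]
  \item $H(\emptyset)=\emptyset$.
  \item $X\subseteq H(X)$.
  \item $X\subseteq Y\subseteq H(X)\Rightarrow H(X)=H(Y)$.
  \item $X<Y<Z\;\wedge\;\emptyset\neq Y\subseteq H(X\cup Z)\;\Rightarrow\; Z\subseteq H(X)$.
\end{enumerate}
Laws (L2) and (L3) express $\tau(\Cons)$ and $\tau(\SemConv)$. Law (L4) says that a learner which fills a gap in its data already predicts the data above the gap from the data below it.

\section{Normal Forms via Identification by Enumeration}\label{sec:lex}

In this section we define lexicographic learners, characterise them by (L1) to (L4) and show that they have the full power of set-driven learning. The obstacle to identification by enumeration is that the first c.e.\ set containing the data can only be found in the limit. We therefore use families in which the candidates met during the search increase, so that nothing ever has to be retracted.

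\begin{definition}
  A family $(A_C)_C$ of subsets of $\N$, indexed by the finite sets, is \emph{coherent} if $A_\emptyset=\emptyset$ and, for all finite $C$ and $C'$,
  \[
    C\sqsubseteq A_C \qquad\text{and}\qquad C\sqsubseteq C'\subseteq A_C\Rightarrow A_{C'}\subseteq A_C.
  \]
  The \emph{root} $\rho(D)$ of a finite set $D$ is the shortest $C\sqsubseteq D$ with $D\subseteq A_C$. A total $\Sd$-learner $h$ is \emph{lexicographic} if there is a uniformly c.e.\ coherent family with $W_{h(D)}=A_{\rho(D)}$ for all $D$.
\end{definition}

The root exists since $D\subseteq A_D$, and it is empty only for $D=\emptyset$. Part~(a) of the next lemma explains the name.

\begin{lemma}\label{lem:root}
  Let $(A_C)_C$ be coherent, let $D$ be finite and let $R=\rho(D)$.
  \begin{enumerate}[label=\textnormal{(\alph*)}]
    \item Among all finite sets $C$ with $D\subseteq A_C$, the set $R$ is the lexicographically least.
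    \item We have $A_R=\bigcup\{A_C\mid C\sqsubseteq D\subseteq A_C\}$.
    \item For finite $D'$, we have $\rho(D')=R$ if and only if $D'\in[R,A_R]$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (a) Let $D\subseteq A_C$. If $C\sqsubseteq D$, then $R\sqsubseteq C$ and hence $R\leq_{\mathrm{lex}}C$. Otherwise $C\neq\emptyset$. As $C\sqsubseteq A_C$, the elements of $D$ up to $\max(C)$ form a subset of $C$, and this subset is proper because $C\not\sqsubseteq D$. Hence $R\leq_{\mathrm{lex}}D<_{\mathrm{lex}}C$.

  (b) The set $A_R$ occurs in the union. If $C\sqsubseteq D\subseteq A_C$, then $R\sqsubseteq C\subseteq A_R$, so $A_C\subseteq A_R$.

  (c) If $\rho(D')=R$, then $D'\in[R,A_R]$ by definition. Conversely, let $D'\in[R,A_R]$ and $R'=\rho(D')$. Then $R\sqsubseteq D'$, so $R'\sqsubseteq R\subseteq D'\subseteq A_{R'}$. Coherence gives $D\subseteq A_R\subseteq A_{R'}$, and $R'=R$ follows from the minimality of $R$.
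\end{proof}

The union in (b) is c.e.\ uniformly in $D$. Thus every uniformly c.e.\ coherent family has a lexicographic learner, even though $\rho$ need not be computable. We next describe these learners without reference to a family.

\begin{theorem}\label{thm:axioms}
  A total $\Sd$-learner is lexicographic if and only if it obeys \textnormal{(L1)} to \textnormal{(L4)}.
\end{theorem}

\begin{proof}
  Let $h$ be lexicographic. Laws (L1) and (L2) hold by definition, and (L3) follows from Lemma~\ref{lem:root}(c). Assume the premise of (L4) and let $R=\rho(X\cup Z)$. Since $Y\subseteq A_R\setminus R$, we have $R<Y$. As $Y\neq\emptyset$ and $Y<Z$, this gives $R\subseteq X$. Hence $X\in[R,A_R]$ and $W_{h(X)}=A_R\supseteq Z$.

  For the converse, let $h$ obey the four laws and put $A_C=C\cup\{x\in W_{h(C)}\mid C<\{x\}\}$. Then $C\sqsubseteq A_C\subseteq W_{h(C)}$ by (L2) and $A_\emptyset=\emptyset$ by (L1). If $C\sqsubseteq C'\subseteq A_C$, then $W_{h(C')}=W_{h(C)}$ by (L3), and so $A_{C'}\subseteq A_C$. Thus the family is coherent, and it is uniformly c.e.

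  Let $R=\rho(D)$. By (L3), $W_{h(D)}=W_{h(R)}\supseteq A_R$. Suppose that some $y$ lies in $W_{h(R)}\setminus A_R$. Then $R=X\cup Z$ with $X<\{y\}<Z$ and $Z\neq\emptyset$. Laws (L2) and (L4) give $R\subseteq W_{h(X)}$, and (L3) gives $W_{h(X)}=W_{h(R)}\supseteq D$. As $X\sqsubseteq D$, we get $D\subseteq A_X$, contradicting the minimality of $R$. Hence $W_{h(D)}=A_R$.
\end{proof}

\begin{corollary}\label{cor:properties}
  Let $h$ be a lexicographic learner.
  \begin{enumerate}[label=\textnormal{(\alph*)}]
    \item The learner $h$ is globally consistent and globally semantically witness-based.
    \item For every language $L$ conjectured by $h$, there is a finite set $R$ such that $W_{h(D)}=L$ if and only if $D\in[R,L]$. In particular, $h$ learns $L$.
    \item If $D_0\subseteq W_{h(D_1)}$, $D_1\subseteq W_{h(D_2)},\dots,D_k\subseteq W_{h(D_0)}$, then $W_{h(D_0)}=\dots=W_{h(D_k)}$.
  \end{enumerate}
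\end{corollary}

\begin{proof}
  For (a), let $X\subseteq Y\subseteq Z$ and $W_{h(X)}\neq W_{h(Y)}$. By (L3) some element of $Y$ is missing from $W_{h(X)}$, and by (L2) it lies in $Z\cap W_{h(Z)}$. In (c), Lemma~\ref{lem:root}(a) gives $\rho(D_0)\leq_{\mathrm{lex}}\dots\leq_{\mathrm{lex}}\rho(D_k)\leq_{\mathrm{lex}}\rho(D_0)$, so all these roots agree. For $k=1$ this shows that all data on which $h$ conjectures $L$ have the same root. Now (b) follows from Lemma~\ref{lem:root}(c).
\end{proof}

We now turn an arbitrary set-driven learner $g$ into a lexicographic one. Each finite set $C$ keeps a \emph{proposal} $P_C$. It accepts the proposal into $A_C$ once all hypotheses of $g$ between $C$ and $P_C$ contain $P_C$, a look-ahead in the spirit of \citet{DK20b}. The danger is that an extension of $C$ inside $P_C$ grows while $C$ is waiting. We prevent this by \emph{freezing} such extensions as soon as the proposal is made. A proposal which is never accepted freezes only finitely many sets, and this turns out to be harmless.

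\begin{theorem}\label{thm:normal}
  From a program for a (possibly partial) $\Sd$-learner $g$ one can compute a lexicographic learner $h$ which learns every language learned by $g$. Moreover, $W_{h(D)}\subseteq D\cup W_{g(D)}$ for all finite $D$.
\end{theorem}

\begin{algorithm}[ht]
  \caption{The coherent family of Theorem~\ref{thm:normal}.}\label{alg:family}
  \SetKwInput{Param}{Parameter}
  \SetKwInput{Init}{Initialization}
  \Param{$\Sd$-learner $g$.}
  \Init{$A_C\leftarrow C$ and $P_C\leftarrow C$ for all finite $C$.}
  \For{$s=0$ \KwTo $\infty$}{
    $C\leftarrow C_s$\;
    \If{$C\not\subseteq P_B$ for all $B\sqsubset C$\label{line:frozen}}{
      \If{$P_C\subseteq W^s_{g(D)}$ for all $D\in[C,P_C]$\label{line:safe}}{
        $A_C\leftarrow P_C$\;
        $P_C\leftarrow$ the least $P\supseteq P_C\cup\{x\in W^s_{g(C)}\mid x>\max(C)\}$ such that $P_{C'}\subseteq P$ for all finite $C'$ with $C\sqsubset C'\subseteq P$\label{line:close}\;
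      }
    }
  }
\end{algorithm}

\begin{proof}
  Fix a computable list $C_0,C_1,\dots$ of the non-empty finite sets in which each of them occurs infinitely often, and run Algorithm~\ref{alg:family}. We say that $C$ \emph{acts} in stage $s$ if $C=C_s$ and both tests succeed. We call $C$ \emph{frozen} once the condition in line~\ref{line:frozen} is false. Proposals only grow, so a frozen set never acts again.

  At any time $P_{C'}\neq C'$ holds for only finitely many $C'$. Hence the set in line~\ref{line:close} is finite and can be computed. Write $A^s_C$ and $P^s_C$ for the values at the beginning of stage $s$, and from now on write $A_C$ and $P_C$ for their unions over all $s$. By induction on $s$, we have $A^s_C\subseteq P^s_C$, and $C$ is an initial segment of both sets. The empty set never acts, so $A_\emptyset=P_\emptyset=\emptyset$.

  We first show that
  \begin{equation}\label{eq:freeze}
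    C\sqsubset C'\subseteq P^s_C\;\Rightarrow\;P_{C'}\subseteq P^s_C.
  \end{equation}
  Under the premise $P^s_C\neq C$, so this value was assigned in some stage $t<s$. By line~\ref{line:close} it contains $P^t_{C'}$. The set $C'$ does not act in stage $t$ and is frozen afterwards, so $P_{C'}=P^t_{C'}$. This proves~\eqref{eq:freeze}. Every $A^s_C$ equals some $P^t_C$, and $A_{C'}\subseteq P_{C'}$. Therefore \eqref{eq:freeze} shows that $(A_C)_C$ is coherent. Let $h$ be its lexicographic learner.

  Next, let $D$ be finite and $C=\rho(D)$. If $C$ never acts, then $A_C=C\subseteq D$. Otherwise, for all large $s$, the set $A^s_C$ contains $D$ and has passed the test in line~\ref{line:safe}, so $A^s_C\subseteq W_{g(D)}$. In both cases,
  \begin{equation}\label{eq:below}
    W_{h(D)}\subseteq D\cup W_{g(D)}.
  \end{equation}

  Finally, let $g$ learn $L$, with locking set $F$. It suffices to find $C\sqsubseteq L$ with $L\subseteq A_C$. Indeed, for all $D\in[F\cup C,L]$, Lemma~\ref{lem:root}(b) and Inclusion~\eqref{eq:below} then give $L\subseteq A_C\subseteq W_{h(D)}\subseteq L$. There are two cases.
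  \begin{enumerate}[label=\arabic*.\ Case:,leftmargin=4.2em]
    \item $L$ is finite. Then $C=L$ is as required.
    \item $L$ is infinite. Enlarging $F$, we may assume $\emptyset\neq F\sqsubseteq L$. Suppose that no suitable $C$ exists. Then $L\not\subseteq P_B$ for all $B\sqsubseteq L$, because $P_B=A_B$ if $B$ acts infinitely often and $P_B$ is finite otherwise. Hence there is $D\sqsubseteq L$ with $D\not\subseteq P_B$ for all of the finitely many $B\sqsubset F$. Let $C$ be the shortest initial segment of $D$ with $D\subseteq P_C$. Then $F\sqsubseteq C$. Moreover, $C$ is never frozen, since $B\sqsubset C\subseteq P^s_B$ would give $D\subseteq P_C\subseteq P_B$ by~\eqref{eq:freeze}.

    By induction on $s$, we have $P^s_{C'}\subseteq L$ for all $C'\in[F,L]$. Indeed, when such a $C'$ acts, $W_{g(C')}=L$ and the induction hypothesis show that $L$ meets the conditions imposed on $P$ in line~\ref{line:close}. Since $g$ conjectures $L$ throughout $[C,L]$, every proposal of $C$ thus eventually passes the test in line~\ref{line:safe}. So $C$ acts infinitely often, and
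    \[
      A_C=P_C\supseteq C\cup\{x\in W_{g(C)}\mid x>\max(C)\}=L,
    \]
    a contradiction.\qedhere
  \end{enumerate}
\end{proof}

\begin{corollary}\label{cor:power}
  Each of the four collections in Theorem~\ref{thm:known} consists exactly of the classes which have a lexicographic learner.
\end{corollary}

\begin{proof}
  By Corollary~\ref{cor:properties}(a), a class with a lexicographic learner belongs to the first collection. Each collection is included in the next, and Theorem~\ref{thm:normal} applies to the last.
\end{proof}

The use of a dense order cannot be avoided. For rational $q$, let $L_q$ be the set of codes of all rationals up to and including $q$. These languages are learned from the largest rational in the data. Suppose that a learner learns them by choosing the first fitting member of a linearly ordered family. For each $q$, let $i_q$ be the index it chooses on some finite $D_q\subseteq L_q$ on which it conjectures $L_q$. For $q<q'$ we have $D_q\subseteq L_{q'}\neq L_q$, so $i_q$ precedes $i_{q'}$. Hence the order contains a copy of the rationals.

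\begin{remark}\label{rem:gap}
  Freezing also closes a gap in the passage to global conservativeness in \citet[Algorithm~2]{DK20b}. Let the given Gold-style learner conjecture $\{1,2\}$ on the empty sequence and on $(1)$, and the content of its input otherwise. Let its first hypothesis enumerate $1$ late and $2$ later still. The algorithm, as printed there, enumerates $\{1,2\}$ on input $(1)$. On the empty sequence it enumerates $1$ but never $2$, because its look-ahead fails on $(2)$. So it abandons the language $\{1\}$ on seeing the datum $1$. The theorem stated there remains true, by Corollary~\ref{cor:power}.
\end{remark}

\section{Optimality of the Normal Form}\label{sec:opt}

By the previous section, every law obeyed by all lexicographic learners can be added to Equation~\eqref{eq:source}. One might expect other constructions to yield further laws, and perhaps laws which exclude each other. Our main result is that this does not happen.

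\begin{theorem}\label{thm:main}
  Let $\Gamma$ be a set of laws. The following are equivalent.
  \begin{enumerate}[label=\textnormal{(\arabic*)}]
    \item $[\tau(\SemWb,\Gamma)\Txt\Sd\Bc]=[\Txt\G\SemConv\Bc]$.
    \item For each $\gamma\in\Gamma$, every class in $[\Txt\G\SemConv\Bc]$ has a $\Txt\Sd\CautTar\Bc$-learner obeying~$\gamma$.
    \item Every lexicographic learner obeys all laws in $\Gamma$.
  \end{enumerate}
\end{theorem}

The work lies in the direction (2)$\Rightarrow$(3). We first describe the finite pieces of lexicographic learners, which we call patterns. In Theorem~\ref{thm:universal} we construct one class which forces every pattern on all of its target-cautious learners. We then deduce Theorem~\ref{thm:main} and discuss its consequences and its limits.

\begin{definition}
  Let $n\geq1$ and $N=\{0,\dots,n-1\}$. A \emph{pattern} on $N$ is a list $(R_j,S_j)_{j<m}$ with $\emptyset\neq R_j\sqsubseteq S_j\subseteq N$ such that the intervals $[R_j,S_j]$ partition the non-empty subsets of $N$ and the \emph{colours} $c_j\coloneqq\max(R_j)$ satisfy $c_0\leq\dots\leq c_{m-1}$.

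  An $\Sd$-learner $g$ \emph{exhibits} the pattern if $W_{g(\emptyset)}=\emptyset$ and there are non-empty finite \emph{blocks} $B_0<\dots<B_{n-1}$ such that, writing $B_I=\bigcup_{i\in I}B_i$,
  \[
    W_{g(B_I)}\cap B_N=B_{S_j}\qquad\text{for all }j<m\text{ and }I\in[R_j,S_j].
  \]
\end{definition}

Every $i\in N$ is a colour, since the interval containing $\{i\}$ has the lower end $\{i\}$. Also, as $R_j\sqsubseteq S_j$,
\begin{equation}\label{eq:colours}
  k\leq j\;\wedge\;c_k\in S_j\;\Rightarrow\;c_k\in R_j.
\end{equation}

The idea of the next proof is as follows. To make $g$ generalise from $B_{R_j}$ to $B_{S_j}$, we grow a language and guess, round after round, that the part built so far is a locking set for $g$. Under each guess we recursively build blocks for the remaining intervals, add those named in $S_j$ to the language and watch whether $g$ enumerates them. If no guess is ever confirmed, then $g$ fails on this language. That $g$ enumerates nothing from the other blocks cannot be observed in finite time. We obtain it from target-cautiousness, by keeping certain finite sets in the class. The delicate point is that unsuccessful rounds leave languages behind, and these must spoil neither argument.

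\begin{theorem}\label{thm:universal}
  There is a class $\Ua\in[\Txt\Sd\Bc]$ such that every $\Txt\Sd\CautTar\Bc$-learner of $\Ua$ exhibits every pattern.
\end{theorem}

\begin{algorithm}[ht]
  \caption{A call $v$ of the procedure $\Build(j;X_0,\dots,X_{j-1})$.}\label{alg:build}
  \SetKwInput{Params}{Parameters}
  \Params{$\Sd$-learner $g$ and pattern $(R_k,S_k)_{k<m}$.}
  \If{$j=m$}{
    draw a number $d$ and \Return $(X_m,Z_m)=(\{d\},\{d\})$\;
  }
  $Y\leftarrow\bigcup\{X_k\mid k<j,\ c_k\in S_j\}$\;
  draw two numbers $a_v$ and $b_v$\;
  $K_v\leftarrow Y\cup\{a_v,b_v\}$ and $L_v\leftarrow K_v$\;
  \For{$r=0$ \KwTo $\infty$}{
    draw a number and add it to $L_v$\label{line:draw}\;
    $X_j\leftarrow L_v\setminus Y$ and $Z_j\leftarrow$ the set of all numbers drawn since $v$ began\label{line:guess}\;
    $(X_k,Z_k)_{j<k\leq m}\leftarrow\Build(j+1;X_0,\dots,X_j)$\;
    add to $L_v$ the set $Z_m$ and every $Z_k$ with $j<k<m$ and $c_k\in S_j$\label{line:absorb}\;
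    store $(X_k,Z_k)_{j\leq k\leq m}$ as the record of round $r$\;
    \If{the record of some round $q\leq r$ satisfies $B_{S_j}\cup X_m\subseteq W^r_{g(B_I)}$ for all $I\in[R_j,S_j]$\label{line:test}}{
      \Return the record of the least such round\;
    }
  }
\end{algorithm}

\begin{proof}
  For each pair of a program $e$ and a pattern we carry out a separate \emph{run}. It executes $\Build(0)$, see Algorithm~\ref{alg:build}, with this pattern and $g=\varphi_e$. The runs are given pairwise disjoint, infinite and uniformly decidable pools of numbers. To \emph{draw} a number is to take the least unused one from the pool of the run. We call $j$ the \emph{level} of a call of $\Build(j;\dots)$. Whatever happens in a recursive call counts as happening \emph{during} the calls above it. The blocks in line~\ref{line:test} are formed from the arguments of the call and the record in question, by
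  \[
    B_i=\bigcup\{X_k\mid k<m,\ c_k=i\}.
  \]

  From now on, only calls of level less than $m$ are denoted by $v$ or $w$, and $L_v$ is the set of all numbers ever put into this variable. Define a total $\Sd$-learner $f$ by
  \[
    W_{f(D)}=D\cup\bigcup\{L_w\mid w\text{ is a call in some run and }K_w\subseteq D\subseteq L_w\}.
  \]
  The right-hand side is c.e.\ uniformly in $D$. Let $\Ua$ be the class of all languages learned by $f$. Each $K_w$ is a non-empty subset of the pool of its run. Hence $\emptyset\in\Ua$, and on data from one pool only the calls of that run matter.

  Fix a $\Txt\Sd\CautTar\Bc$-learner $g=\varphi_e$ of $\Ua$ and a pattern, and consider their run. Since $\emptyset\in\Ua$, we have $W_{g(\emptyset)}=\emptyset$.

  We begin with the structure of a record. Let $v$ be a call of level $j<m$ and consider a round of $v$ whose record gets stored. The \emph{spine} of this round is the following sequence of calls. We let $v_j=v$, we let $v_{j+1}$ be the call which $v$ makes in this round and, for $j<k<m$, we let $v_{k+1}$ be the call which $v_k$ makes in the round whose record it returns. All these rounds share the same sets $X_0,\dots,X_m$, and hence the same blocks. For $j\leq k<m$, the set $Z_k$ consists of the numbers drawn between the beginning of $v_k$ and the beginning of $v_{k+1}$, and $\max(Z_k)\in X_k\subseteq Z_k$ by lines~\ref{line:draw} and~\ref{line:guess}. The arguments $X_0,\dots,X_{j-1}$ arose in the same way in the calls above $v$. Consequently $Z_j<\dots<Z_m$ and $X_0<\dots<X_m$, and $|X_k|\geq2$ for $k<m$. As every $i\in N$ is a colour and the colours do not decrease, the blocks are non-empty and $B_0<\dots<B_{n-1}<X_m$.

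  \begin{claim}\label{claim:spine}
    In this situation the following hold.
    \begin{enumerate}[label=\textnormal{(\alph*)}]
      \item For $j\leq k<m$, we have $L_{v_k}\cap B_N=B_{S_k}$.
      \item For $j\leq k<m$ and $i\in R_k$, we have $|K_{v_k}\cap B_i|\geq2$.
      \item Let $w$ be a call made during $v$ which is not on the spine. Then $w$ begins after the element of $Z_m$ is drawn, or there is $k$ with $j\leq k<m$ such that all numbers drawn during $w$ lie in $Z_k\setminus\{\max(Z_k)\}$.
    \end{enumerate}
  \end{claim}

  \begin{proof}
    (a) We check for each $l<m$ that $X_l$ is included in $L_{v_k}$ if $c_l\in S_k$ and disjoint from it otherwise. The set $L_{v_k}$ consists of the set $Y$ of this call and of numbers drawn during it. For $l<k$, the definition of $Y$ thus gives the assertion. For $l=k$, we have $c_k\in S_k$ and $X_k\subseteq L_{v_k}$. For $l>k$, the set $X_l\subseteq Z_l$ is drawn during $v_{k+1}$. Such numbers can enter $L_{v_k}$ only in line~\ref{line:absorb} of the round which calls $v_{k+1}$, and this line gives the assertion.

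    (b) If $i=c_k$, then $a_{v_k},b_{v_k}\in X_k\subseteq B_i$. Otherwise $i<c_k$, so $i=c_l$ for some $l<k$, and then $X_l\subseteq K_{v_k}\cap B_i$.

    (c) Let $v_k$ be the deepest call on the spine during which $w$ is made. Then $k<m$, and $w$ is made in a round of $v_k$ other than the one which calls $v_{k+1}$. If it is a later round, the first alternative holds. If it is an earlier round, then $w$ begins after $v_k$ begins and ends before $\max(Z_k)$ is drawn, so the second alternative holds.
  \end{proof}

  \begin{claim}\label{claim:halts}
    Every call of the run returns.
  \end{claim}

  \begin{proof}
    Suppose not, and let $v$ be a call of maximal level $j$ among those which do not return. Then $j<m$ and all calls made during $v$ return, so $v$ performs infinitely many rounds. Put $L=L_v$.

    We first show that $L\in\Ua$. Let $D\in[K_v,L]$. Then $L\subseteq W_{f(D)}$. For the reverse inclusion, let $w\neq v$ be a call with $K_w\subseteq D\subseteq L_w$. We have to show $L_w\subseteq L$. If $w$ began before $v$, then it has returned before $v$ began or it waits for $v$ forever. In either case $a_v\notin L_w$, although $a_v\in D$. So $w$ is made during some round of $v$. Consider the record and the spine of this round.
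    \begin{enumerate}[label=\arabic*.\ Case:,leftmargin=4.2em]
      \item $w=v_k$ for some $k$ with $j<k<m$. By Claim~\ref{claim:spine}(a) and~(b), the inclusion $K_v\subseteq L_w$ gives $R_j\subseteq S_k$, and $K_w\subseteq L_v$ gives $R_k\subseteq S_j$. Then $R_j\cup R_k$ lies in both $[R_j,S_j]$ and $[R_k,S_k]$, which is impossible.
      \item $w$ is not on the spine. Of the numbers drawn during $v_{j+1}$, the set $L$ contains exactly those added in line~\ref{line:absorb}. As $a_w\in L$ is such a number, it lies in some $Z_k\subseteq L$ with $k>j$. This excludes the first alternative of Claim~\ref{claim:spine}(c). By the second, all numbers drawn during $w$ lie in this $Z_k$. Hence $L_w\subseteq K_w\cup Z_k\subseteq L$.
    \end{enumerate}
    Thus $K_v$ is a locking set for $f$ on $L$, and $L\in\Ua$.

    It follows that $g$ has a locking set $F$ on $L$. Choose a round $q$ of $v$ which begins after all of $F$ has entered $L_v$. For its record, line~\ref{line:guess} and Implication~\eqref{eq:colours} give $F\subseteq Y\cup X_j\subseteq B_{R_j}$. Claim~\ref{claim:spine}(a) and line~\ref{line:absorb} give $B_{S_j}\cup X_m\subseteq L$. So for all $I\in[R_j,S_j]$ we have $B_I\in[F,L]$, and therefore $B_{S_j}\cup X_m\subseteq L=W_{g(B_I)}$. For large $r$, this record passes the test in line~\ref{line:test}. Then $v$ returns, a contradiction.
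  \end{proof}

  Now take the record returned by $\Build(0)$, with its spine $v_0,\dots,v_m$ and its blocks. Let $j<m$ and $I\in[R_j,S_j]$. Since $v_j$ returned its part of this record, line~\ref{line:test} gives
  \begin{equation}\label{eq:positive}
    B_{S_j}\cup X_m\subseteq W_{g(B_I)}.
  \end{equation}
  It remains to rule out that $W_{g(B_I)}$ contains some $z\in B_i$ with $i\notin S_j$. Suppose that it does, and put $E=B_I\cup\{z\}$. We show that no call $w$ satisfies $K_w\subseteq E\subseteq L_w$. Assume that $w$ is such a call.
  \begin{enumerate}[label=\arabic*.\ Case:,leftmargin=4.2em]
    \item $w=v_k$ for some $k<m$. From $E\subseteq L_w$ and Claim~\ref{claim:spine}(a) we get $I\cup\{i\}\subseteq S_k$. The set $E$ has only one element outside $B_I$, so $K_w\subseteq E$ and Claim~\ref{claim:spine}(b) give $R_k\subseteq I$. Hence $I\in[R_k,S_k]$ and $k=j$. But then $i\in S_j$, a contradiction.
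    \item $w$ is not on the spine. The numbers $a_w$ and $b_w$ lie in $E\subseteq B_N$, so they are drawn before the element of $Z_m$. By Claim~\ref{claim:spine}(c), there is $k<m$ such that all numbers drawn during $w$ lie in $Z_k\setminus\{\max(Z_k)\}$. The other elements of $L_w$ are drawn even earlier, so $\max(Z_k)\notin L_w$. On the other hand, $a_w$ and $b_w$ lie in $Z_k\cap B_N=X_k$, and at least one of them lies in $B_I$. Hence $c_k\in I$ and $\max(Z_k)\in X_k\subseteq E$. This contradicts $E\subseteq L_w$.
  \end{enumerate}
  So $W_{f(E)}=E$, which means $E\in\Ua$. By Inclusion~\eqref{eq:positive} and the choice of $z$, the language $W_{g(B_I)}$ contains $E$ as well as the element of $X_m$, which is not in $E$. Thus $g$ conjectures a proper superset of $E$ on every text of $E$ which lists $B_I$ first. This contradicts target-cautiousness. Hence $g$ exhibits the pattern.
\end{proof}

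A law cannot tell single numbers from blocks. This is all that is needed to finish the argument.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  The direction (3)$\Rightarrow$(1) follows from Corollaries~\ref{cor:properties}(a) and~\ref{cor:power}. The direction (1)$\Rightarrow$(2) holds because a semantically witness-based learner is target-cautious on the languages it learns.

  For (2)$\Rightarrow$(3), suppose that a lexicographic learner $h$ violates some $\gamma\in\Gamma$. Choose $n\geq1$ such that all sets in the violating assignment are subsets of $N=\{0,\dots,n-1\}$. By Lemma~\ref{lem:root}(c), the distinct pairs $(\rho(I),W_{h(I)}\cap N)$ with $\emptyset\neq I\subseteq N$, sorted by the maxima of their first components, form a pattern. By Corollary~\ref{cor:power} we have $\Ua\in[\Txt\G\SemConv\Bc]$, so (2) provides a $\Txt\Sd\CautTar\Bc$-learner $g$ of $\Ua$ which obeys $\gamma$. By Theorem~\ref{thm:universal}, $g$ exhibits the pattern, say with blocks $B_0<\dots<B_{n-1}$.

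  The map $I\mapsto B_I$ on subsets of $N$ commutes with $\emptyset$, $\cup$, $\cap$ and $\setminus$. It preserves both the truth and the falsity of $\subseteq$ and $<$. Furthermore, for all $I,J\subseteq N$,
  \[
    B_J\cap W_{g(B_I)}=B_{J\cap W_{h(I)}}.
  \]
  By induction on terms, the image of the violating assignment makes $\gamma$ false for $g$. This is a contradiction.
\end{proof}

We call a law $\gamma$ \emph{free} if $\Gamma=\{\gamma\}$ satisfies the conditions of Theorem~\ref{thm:main}. By Theorem~\ref{thm:axioms}, the free laws are exactly the consequences of (L1) to (L4). Although freeness is a statement about all learnable classes, it can be decided by inspecting small finite examples.

To this end, take finitely many pairwise disjoint intervals $[R,S]$ with $S$ finite and $\emptyset\neq R\sqsubseteq S$. Their \emph{interval learner} conjectures $S$ on data in $[R,S]$, and the data itself outside these intervals. It clearly obeys (L1) to (L3). Under the premise of (L4), the set $X\cup Z$ lies in some $[R,S]$ with $Y\subseteq S\setminus R$, whence $R\subseteq X$ and $X\in[R,S]$. So interval learners are lexicographic.

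\begin{corollary}\label{cor:decide}
  The set of free laws is decidable, and it is coNP-complete.
\end{corollary}

\begin{proof}
  Let $\gamma$ have $a$ atoms and $b$ occurrences of $H$. We show that $\gamma$ is not free if and only if it is violated by an interval learner with at most $b$ intervals, where the intervals and the assignment use only numbers below $b^2+2a$. Such a violation can be guessed and checked in polynomial time. One direction holds since interval learners are lexicographic.

  For the other, let a lexicographic learner violate $\gamma$ under some assignment. The non-empty values of the arguments of $H$ have at most $b$ roots. Form a set $U$ by taking
  \begin{itemize}
    \item one element of each of these roots,
    \item for any two distinct such roots $R$ and $R'$, one element of $(R\setminus A_{R'})\cup(R'\setminus A_R)$, and
    \item for each false atom, one or two numbers which show it to be false.
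  \end{itemize}
  The elements in the second item exist, since otherwise $R\cup R'$ would have both roots by Lemma~\ref{lem:root}(c). We have $|U|\leq b^2+2a$. By the first two items, the intervals $[R\cap U,A_R\cap U]$ define an interval learner. Evaluate $\gamma$ for this learner, after intersecting the value of each variable with $U$. If $D\in[R,A_R]$, then $D\cap U\in[R\cap U,A_R\cap U]$. So, by induction, the new value of each term is its old value intersected with $U$. True atoms therefore stay true, and false atoms stay false by the third item. Renaming the elements of $U$ in increasing order gives the required violation.

  For hardness, replace the $i$-th variable of a propositional formula by the atom $X_i\subseteq\emptyset$. The resulting law is free if and only if the formula is a tautology.
\end{proof}

Theorem~\ref{thm:main} also explains why we had to compare different texts. A \emph{single-text law} has the form $X_1\subseteq\dots\subseteq X_k\Rightarrow\psi$, where $\psi$ does not use $<$ and applies $H$ only to $X_1,\dots,X_k$. The global forms of consistency, semantic conservativeness and semantically witness-based learning can all be written in this way. Among such laws, nothing beyond (L1) and consistency can be added to Equation~\eqref{eq:source}.

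\begin{corollary}\label{cor:single}
  A single-text law is free if and only if it is obeyed by every total $\Sd$-learner which obeys \textnormal{(L1)} to \textnormal{(L3)}.
\end{corollary}

\begin{proof}
  One direction holds since lexicographic learners obey (L1) to (L3). For the other, let $g$ obey these three laws and violate the given law under an assignment with $X_i=D_i$ for $1\leq i\leq k$. Let $U$ be the union of all sets in the assignment and put $S_i=W_{g(D_i)}\cap U$. The law does not use $<$, so we may permute $U$, and with it the assigned sets and the $S_i$, until every $D_i$ is an initial segment of $U$.

  For each non-empty set among the $S_i$, take the interval $[D_i,S_i]$ for the least index $i$ at which this set occurs. By (L1) and (L2) we have $\emptyset\neq D_i\sqsubseteq S_i$. If the intervals for $i<i'$ met, then $D_i\subseteq D_{i'}\subseteq S_i$, and (L3) would give $S_i=S_{i'}$. So they define an interval learner. It conjectures $S_i$ on $D_i$ for all $i$, and hence it violates the law.
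\end{proof}

Finally, we show that condition (2) of Theorem~\ref{thm:main} cannot be relaxed to arbitrary set-driven learners. Such a learner can escape a pattern by enlarging a hypothesis to $\N$ when it sees the pattern coming.

\begin{theorem}\label{thm:sharp}
  There is a law which is not free, although every class in $[\Txt\Sd\Bc]$ has a total $\Txt\Sd\Bc$-learner obeying it.
\end{theorem}

\begin{proof}
  Let the law state that no pairwise disjoint non-empty sets $X_0,\dots,X_3$ with union $U$ satisfy
  \begin{equation}\label{eq:forbidden}
    U\cap H(X_0)=X_0\cup X_1\cup X_3,\quad U\cap H(X_1)=X_1\cup X_2,\quad U\cap H(X_2)=X_2\cup X_3.
  \end{equation}
  The interval learner of $[\{0\},\{0,1,3\}]$, $[\{1\},\{1,2\}]$ and $[\{2\},\{2,3\}]$ violates this law, so it is not free.

  Given a class in $[\Txt\Sd\Bc]$, let $h$ be a lexicographic learner for it. Call a finite set $D$ \emph{spoiled} if $W_{h(D)}\not\subseteq D$ and there is a finite $C<D$ with
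  \[
    W_{h(C)}\cap W_{h(D)}\neq\emptyset\qquad\text{and}\qquad W^{|D|}_{h(C)}\cap D=\emptyset.
  \]
  This condition is c.e. Hence there is a total learner $g$ with $W_{g(D)}=\N$ for spoiled $D$ and $W_{g(D)}=W_{h(D)}$ for all other $D$.

  Let $h$ learn $L$. If $L$ is finite, then $W_{h(L)}=L$, so $L$ is not spoiled and $g$ learns it. Let $L$ be infinite. For each of the finitely many $C<L$ for which $W_{h(C)}$ meets $L$, choose $x_C\in W_{h(C)}\cap L$. Let $F$ be a locking set for $h$ on $L$ which contains $\min(L)$ and all $x_C$, and which is so large that $x_C\in W^{|F|}_{h(C)}$ for all these $C$. Then no $D\in[F,L]$ is spoiled, so $g$ learns $L$.

  Suppose that $X_0,\dots,X_3$ violate the law for $g$. None of the right-hand sides in~\eqref{eq:forbidden} equals $U$, so $X_0$, $X_1$ and $X_2$ are not spoiled, and \eqref{eq:forbidden} also holds for $h$. Let $C=\rho(X_0)$. From $C\sqsubseteq W_{h(X_0)}$ and $X_1\subseteq W_{h(X_0)}\setminus C$ we get $C<X_1$. In the same way, $\rho(X_1)<X_2$. As $\emptyset\neq\rho(X_1)\subseteq X_1$, it follows that $C<X_2$. Now $W_{h(C)}=W_{h(X_0)}$ is disjoint from $X_2$, and both this set and $W_{h(X_2)}$ contain $X_3$. Hence $X_2$ is spoiled, a contradiction.
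\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

We have strengthened the normal form of \citet{DK20b} to identification by enumeration in lexicographic order, and we have shown that no law can be added to it. The laws which can be imposed on semantically witness-based set-driven learners without loss of power are exactly the consequences of (L1) to (L4), and they form a decidable set.

Three questions remain. First, a law is always refuted by finitely many facts about membership in hypotheses. Conditions which have an inclusion between two whole hypotheses as a premise are therefore outside the scope of Theorem~\ref{thm:main}, and we do not know whether a strongest normal form exists for them. Second, by Theorem~\ref{thm:sharp} there is a law which, like $\tau(\SemWb)$, costs arbitrary set-driven learners nothing, while the two together do reduce their power. It is open whether the laws which cost such learners nothing form a decidable set. Third, one may ask for an analogue of Theorem~\ref{thm:main} for learners which have to converge syntactically.

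\end{document}
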